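# BEYOND PREFIX BUDGETS: A NECESSARY AND SUFFICIENT TRUST REGION FOR TOKEN-LEVEL SURROGATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy improvement bounds for language models subtract a divergence penalty from a token-level surrogate. The bound behind Cumulative Prefix Divergence Policy Optimization (CPPO) charges every token its full total variation (TV), although changes at different positions can cancel. We prove a bound that accounts for this cancellation and needs no divergence constraint. It implies the CPPO theorem, with the same constant, under a weaker budget. It also has a converse. For every pair of policies, the largest penalty over starting prefixes is within a universal factor of the largest surrogate error, provided that error does not exceed the reward range. We further show that if whole responses differ by at most $v$ in TV and continuations by at most $\kappa$, the worst-case error over all horizons has order $\frac{v}{1-\kappa}\log\frac1{1-\kappa}$. We determine the leading constant as $\kappa\to1$. On an explicit family with horizon $T$, the CPPO penalty has order $1$, the best Trust Region Masking penalty has order $T^{-1/2}$, and ours has the true order $T^{-1}$.

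## 1 INTRODUCTION

Reinforcement learning for large language models (LLMs) usually optimizes a surrogate that keeps one likelihood ratio per token and drops their interactions. A trust region is meant to keep the dropped terms small (Kakade & Langford, 2002; Schulman et al., 2015).

Several sufficient conditions are known. For horizon $T$ and rewards bounded by $\xi$, a token TV limit $\delta$ gives an error of at most $2\xi T(T-1)\delta^2$ (Qi et al., 2026). The main theorem of CPPO (Anonymous, 2026) combines a token limit $\bar\ell$ with a prefix budget of rate $\delta_b$ and obtains $2\xi T(T-1)\bar\ell\delta_b$. Trust Region Masking (TRM; Li et al., 2025) also uses sequence-level divergences, but retains a factor of $T$ times the largest token divergence.

None of these conditions is necessary. A policy can spend a large prefix budget on fluctuations that cancel, while the surrogate stays accurate. This raises the question of which condition is actually required. We answer it up to a universal constant. Our contributions are:

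- We prove a policy improvement bound for all pairs of policies with common support (Theorem 1). It strengthens the CPPO theorem: only probability changes that would set a new record of the prefix likelihood ratio need to be budgeted (Corollary 2).
- We prove a converse for each individual pair of policies (Theorem 3). Up to a universal factor in its radius, our penalty defines the largest region on which the surrogate is accurate from every prefix and for every bounded reward.
- We determine the order of the worst-case error under sequence-level TV constraints (Theorem 4). The bound contains neither the horizon nor any token-level divergence.

## 2 PRELIMINARIES

We use the setting of CPPO. A prompt $x$ is followed by tokens $y_1,\dots,y_T$ from a finite vocabulary, with $T\ge2$ and states $s_t=(x,y_{<t})$. The rollout policy $\mu$ and the current policy $\pi$ have common support, and they agree after a response terminates. The reward satisfies $|R|\le\xi$, and $J(\pi)=\mathbb E_\pi R$. All prefixes considered have positive probability.

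**Ratios and divergences.** Let $\mathbb E_k$ denote expectation under $\mu$ given $(x,y_{\le k})$. Put

$$\rho_t=\frac{\pi(y_t\mid s_t)}{\mu(y_t\mid s_t)},\qquad X_t=\rho_t-1,\qquad Z_{k,t}=\prod_{j=k+1}^t\rho_j,\qquad Z_t=Z_{0,t}.$$

The token TV and the continuation TV are

$$D_t=\tfrac12\mathbb E_{t-1}|X_t|,\qquad \kappa_k=\tfrac12\mathbb E_k|Z_{k,T}-1|.$$

Thus $\kappa_0$ is the TV between the two response distributions for the prompt, and $\kappa_T=0$. We write $u_\pm=\max\{\pm u,0\}$ and $\phi(z)=z-1-\log z\ge0$. The token KL divergence is $\mathbb E_{t-1}\phi(\rho_t)$.

**Surrogate error.** The surrogate and its error are defined by

$$L'_\mu(\pi)=\mathbb E_\mu\Big[R\sum_{t=1}^TX_t\Big],\qquad J(\pi)-J(\mu)=L'_\mu(\pi)-\Delta(\mu,\pi).$$

**The CPPO bound.** Fix positive weights $w_t$ with $(T-t)/w_t$ non-increasing, and let $W_m=\sum_{j\le m}w_j$. Theorem 1 of Anonymous (2026) assumes that, almost surely, $D_t\le\bar\ell$ for all $t$ and $\sum_{j\le m}w_jD_j\le\delta_bW_m$ for all $m<T$. It concludes that

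$$J(\pi)-J(\mu)\ge L'_\mu(\pi)-2\xi T(T-1)\bar\ell\delta_b.\tag{1}$$

## 3 TOKEN CHARGES

We introduce two penalties, each a sum of nonnegative token charges. Both are non-decreasing in $\kappa_t$, so any upper bound on the continuation TV may be substituted.

### 3.1 Record divergence

Let $Z_t^{\max}$ and $Z_t^{\min}$ be the largest and smallest of $Z_0,\dots,Z_t$. Define

$$r_t=\Big(\frac{Z_t}{Z^{\max}_{t-1}}-1\Big)_++\Big(1-\frac{Z_t}{Z^{\min}_{t-1}}\Big)_+,\qquad \mathcal A=\mathbb E_0\sum_{t=1}^Tr_t\kappa_t.\tag{2}$$

We have $r_t\le|X_t|$, and $r_t=0$ whenever the prefix ratio stays within its earlier range. The *record divergence* $\widetilde D_t=\frac12\mathbb E_{t-1}r_t$ is therefore at most $D_t$. It is determined by the two next-token distributions and the preceding sampled ratios.

### 3.2 Capped KL divergence

A change at one token creates surrogate error only by interacting with changes before or after it. We measure the earlier change by

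$$p(z)=(1-z)_++(\log z)_+\le|z-1|,$$

evaluated at the prefix ratio, and the later change by $\kappa_t$. For generation started after $k$ tokens, define

$$\mathcal B_k=\mathbb E_k\sum_{t=k+1}^T\min\Big\{\phi(\rho_t),\ |\rho_t-1|\,\big(p(Z_{k,t-1})+\kappa_t\big)\Big\}.\tag{3}$$

Small token changes are charged quadratically. Large ones are charged linearly, at a rate given by the change in the rest of the response.

## 4 THEORETICAL ANALYSIS

We first identify the exact worst-case error and then bound it from both sides. Appendix A contains the proofs.

### 4.1 Worst-case error from a prefix

Define the remainder

$$Y_{k,t}=Z_{k,t}-1-\sum_{j=k+1}^tX_j=\sum_{j=k+1}^t(Z_{k,j-1}-1)X_j=\phi(Z_{k,t})-\sum_{j=k+1}^t\phi(\rho_j).\tag{4}$$

It is a mean-zero martingale in $t$. Importance sampling gives $\Delta=-\mathbb E_\mu[RY_{0,T}]$, which is the identity of Qi et al. (2026). Set

$$\mathcal E_k=\tfrac12\mathbb E_k|Y_{k,T}|.$$

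When generation starts from the prefix $y_{\le k}$, the largest error over rewards bounded by $\xi$ is exactly $2\xi\mathcal E_k$. The reward $R=-\xi\operatorname{sgn}Y_{k,T}$ attains it, and makes the surrogate overstate the improvement.

### 4.2 Policy improvement bound without divergence constraints

**Theorem 1** (Policy improvement bound)**.** *For every prompt, $\mathcal E_0\le\min\{\mathcal A,\mathcal B_0\}$. Consequently,*

$$J(\pi)-J(\mu)\ge L'_\mu(\pi)-2\xi\,\mathbb E_x\min\{\mathcal A,\mathcal B_0\}.\tag{5}$$

The proof decomposes the remainder according to the levels crossed by the prefix ratio. Each level contributes a variable of mean zero. Estimating its positive part gives $\mathcal A$, and estimating its negative part gives $\mathcal B_0$. The factor $2$ cannot be reduced, since $\mathcal A=\mathcal E_0$ for every pair of policies when $T=2$.

Replacing $r_t$ by the larger quantity $|X_t|$, and $\kappa_t$ by its trivial, coupling or Pinsker bound, recovers earlier results. These include Proposition 4 of CPPO, both bounds in Theorem 3.2 of Qi et al. (2026), and the adaptive bound of TRM. Our penalty is never larger than any of these. Keeping $r_t$ gives the following.

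**Corollary 2** (Budgeting records only)**.** *Suppose that $D_t\le\bar\ell$ almost surely and that $(T-t)/w_t$ is non-increasing. Then* (1) *holds under the weaker budget*

$$\sum_{j\le m}w_j\,\mathbb E_\mu\widetilde D_j\le\delta_bW_m,\qquad m=1,\dots,T-1.$$

### 4.3 A converse for every pair of policies

Fix a prompt. Let $\mathcal E^*$ and $\mathcal B^*$ be the maxima of $\mathcal E_k$ and $\mathcal B_k$ over all prefixes, including the empty one.

**Theorem 3** (Necessity of the penalty)**.** *For every horizon, vocabulary and pair of policies with common support,*

$$\mathcal E^*\le\mathcal B^*\le5\cdot10^4\,\mathcal E^*(1+\mathcal E^*).\tag{6}$$

*If $\mathcal E^*\le1/192$, then $\mathcal B^*\le1656\,\mathcal E^*$.*

The condition $\mathcal B^*\le\varepsilon$ guarantees an error of at most $2\xi\varepsilon$ from every prefix and for every reward. Conversely, for $\varepsilon\le1$, **every trust region with this guarantee is contained in $\{\mathcal B^*\le10^5\varepsilon\}$**. No other divergence, weight schedule or budget rule can improve the radius by more than a universal factor. The restriction $\varepsilon\le1$ excludes only errors larger than the reward range.

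The theorem compares maxima over prefixes. If the policies depend on position but not on earlier tokens, then $Y_{k,T}=\mathbb E_0[Y_{0,T}\mid y_{>k}]$, so $\mathcal E^*=\mathcal E_0$ by Jensen's inequality. In that case (6) also holds with $\mathcal E_0$ and $\mathcal B_0$ in place of the maxima.

### 4.4 Sequence-level trust regions

For $0<v\le1$ and $0<\kappa<1$, consider the constraints

$$\mathbb E_x\kappa_0\le v,\qquad \kappa_t\le\kappa\ \text{ almost surely for all }t\ge1.\tag{7}$$

Let $\mathcal W(v,\kappa)$ be the supremum of $|\Delta|$ over all horizons, vocabularies, rewards bounded by $\xi$, and policies satisfying (7). Define

$$g(\kappa)=\frac1{1-\kappa}\log\frac1{1-\kappa}.$$

**Theorem 4** (Policy improvement under sequence-level constraints)**.** *Under* (7)*,*

$$J(\pi)-J(\mu)\ge L'_\mu(\pi)-16\,\xi v\,g(\kappa).\tag{8}$$

*More precisely, $2\xi vg(\kappa)\le\mathcal W(v,\kappa)\le16\xi vg(\kappa)$ for all $v$ and $\kappa$. As $\kappa\to1$, we have $\mathcal W(v,\kappa)=(2+o(1))\,\xi vg(\kappa)$, uniformly in $v$.*

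For $\kappa\le1/2$ the penalty is $O(\xi v\kappa)$. The token-level surrogate is thus accurate to second order in sequence-level TV, whatever the response length.

## 5 COMPARISON WITH EARLIER BOUNDS

The following policies combine frequent small changes with rare large ones. Let $\beta=T^{-3/2}$, and sample every token independently from

$$\mu=\Big(\tfrac{1-\beta}2,\ \tfrac{1-\beta}2,\ \tfrac{3\beta}4,\ \tfrac\beta4\Big),\qquad \pi=\Big(\tfrac{1-\beta}2\big(1+\tfrac1T\big),\ \tfrac{1-\beta}2\big(1-\tfrac1T\big),\ \tfrac\beta4,\ \tfrac{3\beta}4\Big).$$

Table 1 evaluates each bound at its best admissible parameters. Appendix A.7 gives the calculations.

Table 1: Order of the penalty as $T\to\infty$, with $\xi$ fixed.

| Bound | Order |
|---|---|
| Quadratic and linear bounds of Qi et al. (2026) | $1$ |
| CPPO, Equation (1) | $1$ |
| TRM adaptive bound | $T^{-1/4}$ |
| TRM unified bound | $T^{-1/2}$ |
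| Any fixed multiple of sequence KL or squared Hellinger distance | $T^{-1/2}$ |
| **Theorems 1 and 4** | $T^{-1}$ |
| True worst-case error | $T^{-1}$ |

Sums of token TV overcharge the frequent small changes, while KL and Hellinger overcharge the rare large ones. The minimum in (3) handles both within a single response.

## 6 RELATED WORK

**Surrogate error bounds.** The closest results are those of CPPO, Qi et al. (2026) and Li et al. (2025). The idea of pairing a token change with the TV of its continuation comes from these works. For rewards in $[0,1]$, the mixed TV bound of TRM is $4Tv\max_{t,s_t}D_t$. Theorem 4 replaces $T\max D_t$ by a multiple of $g(\kappa)$. Li et al. (2026a) allocate a total TV budget along a response and obtain a penalty linear in that budget. Yoon et al. (2026) reduce the error by changing the surrogate. We know of no earlier converse that holds for each pair of policies.

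**Prefix ratios.** MinPRO (Lei et al., 2026) reweights gradients by the smallest preceding token ratio. EPIC (Li et al., 2026b) clips according to $\phi(Z_t)$. We keep the ordinary surrogate and use prefix ratios only to bound its error. The function $\phi$ is a standard KL estimator, and the uncapped bound $\mathcal E_0\le\mathbb E_0\sum_t\phi(\rho_t)$ is immediate from (4). Our contribution in (3) is the cap, without which the converse fails.

**Martingale methods.** Our level decomposition is a discrete Tanaka formula, and the excursion argument follows Doob's upcrossing method. The converse uses stopping-time iterations of John–Nirenberg type (Garsia, 1973). The remainder is related to martingale paraproducts (Kovač & Zorin-Kranich, 2018). For small $\kappa$, Theorem 4 is analogous to multiplicative inequalities with BMO (Stolyarov et al., 2020). Avital et al. (2026) characterize the TV between product measures, also by treating small changes quadratically and large ones linearly. Our proofs use none of the theorems in these works.

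## 7 CONCLUSION

The capped KL penalty characterizes, up to a universal constant, when the token-level surrogate is accurate from every prefix. The same level decomposition weakens the budget required by the CPPO theorem and gives the optimal order of error under sequence-level TV constraints.

Like (1), these results concern exact divergences and the unmasked population surrogate. Applying them requires a bound on, or an estimate of, the continuation TV. The constants in Theorem 3 are not optimized. For fixed $\kappa$, we locate the constant in Theorem 4 only between $2$ and $16$.

## A PROOFS

Fix a prompt and write $\mathbb E=\mathbb E_0$. The probability space is finite, so optional sampling and all exchanges of integrals below are valid. A first time that does not occur by $T$ is $\infty$, and a term evaluated at an infinite time is zero. For stopping times $\sigma\le\tau\le T$, Jensen's inequality gives

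$$\mathbb E_\sigma(Z_{\sigma,\tau}-1)_\pm\le\kappa_\sigma,\qquad \mathbb E_\sigma(Y_{\sigma,\tau})_\pm\le\mathcal E_\sigma,\tag{9}$$

with equality when $\tau=T$. For a time that may be infinite, we apply such estimates to $\tau\wedge T$.

### A.1 Level decomposition

For $a>0$ with $a\ne1$, define

$$N_t^a=\operatorname{sgn}(a-1)(Z_t-a),\qquad Y^a=\sum_{t=1}^T\mathbf 1\{N^a_{t-1}>0\}(N_t^a-N_{t-1}^a).$$

The process $N^a$ is a martingale with $N_0^a<0$, and $\mathbb EY^a=0$.

**Lemma 5** (Level decomposition)**.** *We have $Y_{0,T}=\int_0^\infty Y^a\,a^{-2}\,da$. Hence*

$$\mathcal E_0\le\int_0^\infty\mathbb E(Y^a)_+\frac{da}{a^2}=\int_0^\infty\mathbb E(Y^a)_-\frac{da}{a^2}.$$

*Proof.* By (4), $Y_{0,T}=\sum_t(1-1/Z_{t-1})(Z_t-Z_{t-1})$. Substitute

$$1-\frac1z=\int_1^\infty\mathbf 1\{z>a\}\frac{da}{a^2}-\int_0^1\mathbf 1\{z<a\}\frac{da}{a^2}$$

to obtain the identity. The bound follows from the triangle inequality and $\frac12\mathbb E|Y^a|=\mathbb E(Y^a)_\pm$. □

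### A.2 Proof of Theorem 1

*Step 1: bound the positive part.* Fix $a$, write $N=N^a$, and let $\tau_a$ be the first time at which $N_t>0$. For real $n,n'$ we have $\mathbf 1\{n>0\}(n'-n)\le n'_+-n_+$. Summing over $t>\tau_a$ gives, when $\tau_a<\infty$,

$$Y^a\le(N_T)_+-N_{\tau_a}\le(N_T-N_{\tau_a})_+.\tag{10}$$

When $\tau_a=\infty$, we have $Y^a=0$. By (9), $\mathbb E(Y^a)_+\le\mathbb E[Z_{\tau_a}\kappa_{\tau_a}]$.

Apart from $a=1$, the levels with $\tau_a=t$ form the set $[Z^{\max}_{t-1},Z_t)\cup(Z_t,Z^{\min}_{t-1}]$, where an interval with reversed endpoints is empty. The integral of $Z_ta^{-2}$ over this set is $r_t$. Lemma 5 now gives $\mathcal E_0\le\mathcal A$.

*Step 2: bound the negative part.* Call $t$ an *entrance* if $N_{t-1}\le0<N_t$, and an *exit* if $N_{t-1}>0\ge N_t$. For an entrance $u$, let $d=d(u)$ be the next exit, or $T$ if there is none. Then

$$-Y^a=\sum_{\text{entrances }u}(N_u-N_d)=\sum_{\text{entrances }u}\big(N_u-(N_d)_+\big)+\sum_{\text{exits }t}|N_t|.$$

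Each term of the first sum on the right is at most $\min\{N_u,(N_u-N_d)_+\}$. By (9), the conditional mean of this minimum at time $u$ is at most $\min\{N_u,Z_u\kappa_u\}$. Therefore

$$\mathbb E(Y^a)_-\le\mathbb E\sum_t\Big[\mathbf 1\{t\text{ entrance}\}\min\{|Z_t-a|,Z_t\kappa_t\}+\mathbf 1\{t\text{ exit}\}|Z_t-a|\Big].\tag{11}$$

*Step 3: integrate over levels.* Fix a response and a position $t$. Let $C_t$ be the integral of the bracket in (11) against $a^{-2}da$. The entrance levels and exit levels are disjoint subsets of the interval between $Z_{t-1}$ and $Z_t$. Hence, using an oriented integral,

$$C_t\le\int_{Z_{t-1}}^{Z_t}(Z_t-a)\frac{da}{a^2}=\phi(\rho_t).$$

For a second bound, note that the entrance levels contribute at most

$$Z_t\kappa_t\,|1/Z_{t-1}-1/Z_t|=|X_t|\kappa_t.$$

The exit levels lie strictly between $1$ and $Z_{t-1}$.

- If $Z_{t-1}>1$, they satisfy $Z_t\le a<Z_{t-1}$, so $(a-Z_t)/a\le|X_t|$. They contribute at most $|X_t|\log Z_{t-1}$.
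- If $Z_{t-1}<1$, they satisfy $Z_{t-1}<a\le Z_t$, so $Z_t-a\le Z_{t-1}|X_t|$. They contribute at most $|X_t|(1-Z_{t-1})$.

Thus $C_t\le|X_t|(p(Z_{t-1})+\kappa_t)$, and Lemma 5 gives $\mathcal E_0\le\mathcal B_0$. Equation (5) follows from $|\Delta|\le2\xi\,\mathbb E_x\mathcal E_0$. □

### A.3 Proof of Corollary 2

Telescoping gives $\kappa_t\le\sum_{j>t}\mathbb E_t[Z_{t,j-1}D_j]\le(T-t)\bar\ell$. With $\tilde u_t=\mathbb E_\mu\widetilde D_t$, Theorem 1 yields

$$|\Delta|\le4\xi\bar\ell\sum_{t<T}(T-t)\tilde u_t.$$

We finish with the Abel summation used in CPPO. For $q_t=(T-t)/w_t$, which is non-increasing with $q_T=0$,

$$\sum_{t<T}(T-t)(\tilde u_t-\delta_b)=\sum_{m<T}(q_m-q_{m+1})\sum_{j\le m}w_j(\tilde u_j-\delta_b)\le0.$$

Since $\sum_{t<T}(T-t)=T(T-1)/2$, this proves (1). □

### A.4 Proof of Theorem 3

Generation from a fixed prefix is an instance of the same problem. Theorem 1, whose proof works for any horizon, therefore gives $\mathcal E^*\le\mathcal B^*$. For the same reason, it suffices to bound $\mathcal B_0$ in terms of an arbitrary positive number $e\ge\mathcal E^*$. Write $c_t$ for the $t$-th summand in (3) when $k=0$.

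We use three elementary facts. First, $\phi(z)\le(z-1)^2$ for $z\ge1/2$. Second, $\phi(z)\le\min\{(z-1)^2/2,\,z-1\}$ for $z\ge1$. Third, $p(zz')\le p(z)+p(z')$, because each of the two terms of $p$ has this property.

**Lemma 6** (Splitting at a stopping time)**.** *For stopping times $\sigma\le\tau\le T$,*

$$\mathbb E_\sigma\big[|Z_{\sigma,\tau}-1|\,\kappa_\tau\big]\le3e,\qquad \mathbb E_\sigma\kappa_\tau\le3\kappa_\sigma.$$

*Proof.* Equation (4) gives

$$(Z_{\sigma,\tau}-1)(Z_{\tau,T}-1)=Y_{\sigma,T}-Y_{\sigma,\tau}-Y_{\tau,T}.$$

By (9), each term on the right has conditional absolute mean at most $2e$. This proves the first claim.

For the second, $\kappa_\tau\le1$ implies $\kappa_\tau\le Z_{\sigma,\tau}\kappa_\tau+(1-Z_{\sigma,\tau})_+$. By (9), the last term has conditional mean at most $\kappa_\sigma$, and

$$\mathbb E_\sigma[Z_{\sigma,\tau}\kappa_\tau]=\mathbb E_\sigma(Z_{\sigma,T}-Z_{\sigma,\tau})_+\le2\kappa_\sigma.\qquad\square$$

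**Proposition 7** (Small errors)**.** *If $e\le1/192$, then $\mathcal B_0\le1656e$.*

*Proof.* Put $\lambda=\sqrt{12e}\le1/4$. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $|Z_{\tau_i,t}-1|>\lambda$. Write $U_i=Z_{\tau_{i-1},\tau_i}$. Let $\mathbb E^{(i)}$ and $\mathbb P^{(i)}$ denote conditioning at time $\tau_i$, on the event that it is finite.

*Step 1: count the blocks.* Equation (9) and Lemma 6 give

$$\mathbb P^{(i)}(\tau_{i+1}<\infty)\le\frac{2\kappa_{\tau_i}}\lambda,\qquad \mathbb E^{(i)}\kappa_{\tau_{i+1}}\le\frac{3e}\lambda=\frac\lambda4.$$

Together these imply $\mathbb P^{(i)}(\tau_{i+2}<\infty)\le1/2$. Consequently,

$$\sum_{j\ge i}\mathbb P^{(i)}(\tau_j<\infty)\le4,\qquad \mathbb E^{(i)}\sum_{j>i}\kappa_{\tau_j}\le\lambda.\tag{12}$$

Apply the last bound at $i+1$, and use the second claim of Lemma 6 for $\kappa_{\tau_{i+1}}$. This gives

$$\mathbb E^{(i)}\sum_{j\ge i}\kappa_{\tau_j}\le\kappa_{\tau_i}+3\kappa_{\tau_i}+\lambda\,\mathbb P^{(i)}(\tau_{i+1}<\infty)\le6\kappa_{\tau_i}.\tag{13}$$

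*Step 2: charge the tokens inside a block.* Let $Q_i$ be the sum of $\phi(\rho_t)$ over $t\le T$ with $\tau_i<t<\tau_{i+1}$. For $\tau_i\le k\le t<\tau_{i+1}$,

$$1-2\lambda\le\frac{1-\lambda}{1+\lambda}\le Z_{k,t}\le\frac{1+\lambda}{1-\lambda}\le1+\frac{8\lambda}3.$$

Thus $\phi(Z_{k,t})\le4\lambda^2=48e$. In particular, each summand of $Q_i$ is at most $48e$.

Let $\sigma_0=\tau_i$, and let $\sigma_{n+1}$ be the first $t\in(\sigma_n,\tau_{i+1})$ with $\sum_{\sigma_n<j\le t}\phi(\rho_j)>50e$. These are stopping times, since $\{t<\tau_{i+1}\}$ is known at time $t$. If $\sigma_{n+1}$ is finite, (4) gives $Y_{\sigma_n,\sigma_{n+1}}<-2e$. By (9) and Markov's inequality, this has probability at most $1/2$ given the past at $\sigma_n$.

The expected number of completed pieces $(\sigma_n,\sigma_{n+1}]$ is therefore at most one. Each contributes at most $98e$ to $Q_i$, and the unfinished piece contributes at most $50e$. Hence

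$$\mathbb E^{(i)}Q_i\le148e.\tag{14}$$

*Step 3: charge the token that ends a block.* Suppose $t=\tau_{i+1}<\infty$, and put $z=Z_{\tau_i,t-1}$. Since $|z-1|\le\lambda<|U_{i+1}-1|$ and $z\ge3/4$,

$$|X_t|=|U_{i+1}-z|/z\le\tfrac83|U_{i+1}-1|.\tag{15}$$

The subadditivity of $p$ gives

$$c_t\le|X_t|\kappa_t+|X_t||z-1|+|X_t|\sum_{j=1}^i|U_j-1|.$$

By (15) and Lemma 6, the first term has $\mathbb E^{(i)}$-mean at most $8e$.

For the second term, (4) gives $(z-1)X_t=Y_{\tau_i,t}-\phi(z)+Q_i$. By (9), (14) and $\phi(z)\le\lambda^2$, its $\mathbb E^{(i)}$-mean is at most $2e+12e+148e=162e$.

For the third term, (9) and (15) give $\mathbb E^{(i)}|X_{\tau_{i+1}}|\le\frac{16}3\kappa_{\tau_i}$. Its mean, summed over all blocks, is thus at most

$$\frac{16}3\sum_{j\ge1}\mathbb E\Big[|U_j-1|\sum_{i\ge j}\kappa_{\tau_i}\Big]\le32\sum_{j\ge1}\mathbb E\big[|U_j-1|\kappa_{\tau_j}\big]\le32\cdot3e\cdot4=384e.$$

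Here we used (13), then Lemma 6 and (12).

*Step 4: sum the charges.* The tokens inside block $i$ cost at most $Q_i$ in total. By (12),

$$\mathcal B_0\le4(148+8+162)e+384e=1656e.\qquad\square$$

**Proposition 8** (Arbitrary errors)**.** *We have $\mathcal B_0\le240(1+e)^2$.*

*Proof.* Put $h(u)=\min\{u^2,|u|\}$, $S_{k,t}=\sum_{k<j\le t}X_j$ and $m=2+2e$. By (4) and (9), $\mathbb E_\sigma|S_{\sigma,\tau}|\le m$ for all stopping times $\sigma\le\tau\le T$.

Let $G(0)=0$, and let $G'(u)$ be $u$ clipped to $[-2m-1,2m+1]$. Then $G(u)\le(2m+1)|u|$. For $|u|\le2m$ and every real $d$,

$$G(u+d)-G(u)-G'(u)d\ge\int_0^{|d|}\min\{s,1\}\,ds\ge h(d)/2.$$

Starting at $\sigma$, let $\tau$ be the first time with $|S_{\sigma,\tau}|>2m$. It is finite with conditional probability at most $1/2$. Sum the preceding inequality with $u=S_{\sigma,t-1}$ and $d=X_t$. The linear terms have mean zero, so

$$\mathbb E_\sigma\sum_{\sigma<t\le\tau\wedge T}h(X_t)\le2\,\mathbb E_\sigma G(S_{\sigma,\tau\wedge T})\le2m(2m+1).$$

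Restarting at $\tau$ produces at most two blocks in expectation. As $m\ge2$, we obtain

$$\mathbb E_k\sum_{t>k}h(X_t)\le4m(2m+1)\le10m^2\quad\text{at every prefix}.\tag{16}$$

If $\rho_t\ge1/2$, then $c_t\le\phi(\rho_t)\le h(X_t)$. Otherwise $|X_t|\le2h(X_t)$, and $p(Z_{t-1})+\kappa_t\le2+\log Z^{\max}_{t-1}$. In both cases,

$$c_t\le h(X_t)\big(4+2\log Z^{\max}_{t-1}\big).$$

Doob's inequality $\mathbb P(Z_T^{\max}>z)\le1/z$ gives $\mathbb E\log Z_T^{\max}\le1$. By (16),

$$\mathbb E\sum_th(X_t)\log Z^{\max}_{t-1}=\mathbb E\sum_{j\ge1}\log\frac{Z_j^{\max}}{Z_{j-1}^{\max}}\ \mathbb E_j\sum_{t>j}h(X_t)\le10m^2.$$

Hence $\mathcal B_0\le60m^2=240(1+e)^2$. □

If $e>1/192$, then $1+e\le193e$, so Proposition 8 gives $\mathcal B_0\le46320\,e(1+e)$. Proposition 7 covers the other case. Take $e=\mathcal E^*$, or let $e\downarrow0$ if $\mathcal E^*=0$. This proves Theorem 3. □

### A.5 Upper bounds in Theorem 4

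For generation started at time $k$, let $\tau_a$ be the first $t>k$ with $\operatorname{sgn}(a-1)(Z_{k,t}-a)>0$. Define

$$F_k^+=\int_1^\infty\mathbb E_k\big[(Z_{k,T}-Z_{k,\tau_a})_+;\,\tau_a<\infty\big]\frac{da}{a^2},$$

$$F_k^-=\int_0^1\mathbb E_k\big[(Z_{k,\tau_a}-Z_{k,T})_+;\,\tau_a<\infty\big]\frac{da}{a^2}.$$

Lemma 5 and (10) give $\mathcal E_0\le F_0^++F_0^-$. We bound both terms by backward induction, starting from $F_T^\pm=0$.

*Step 1: levels above one.* We claim that $F_k^+\le4\kappa\kappa_k$. Let $b=1+2\kappa$, $\tau=\tau_b$ and $z=Z_{k,\tau}$.

For $1<a<b$, the expectation in $F_k^+$ is at most $\mathbb E_k(Z_{k,T}-1)_+=\kappa_k$. These levels contribute at most $2\kappa\kappa_k$.

The other levels contribute only if $\tau<\infty$. Condition at time $\tau$, noting that $\tau\ge1$ and hence $\kappa_\tau\le\kappa$. Levels in $[b,z)$ have $\tau_a=\tau$ and contribute $\kappa_\tau(z/b-1)\le\kappa(z-b)$. The substitution $a=za'$ shows that levels above $z$ contribute exactly $F_\tau^+$, which is at most $4\kappa^2$ by induction. Since $z-b+4\kappa\le2(z-1)$, Equation (9) gives

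$$F_k^+\le2\kappa\kappa_k+2\kappa\,\mathbb E_k[z-1;\,\tau<\infty]\le4\kappa\kappa_k.$$

*Step 2: levels below one.* Suppose that $0<\theta<1-\kappa$ and that

$$K=\frac{(1-\theta)\log(1/\theta)}{1-\theta-\kappa}\quad\text{satisfies}\quad K\theta\ge1-\theta.\tag{17}$$

We claim that $F_k^-\le K\kappa_k$. Let $\tau=\tau_\theta$ and $z=Z_{k,\tau}$.

For $\theta<a<1$, the expectation in $F_k^-$ is at most $\mathbb E_k(a-Z_{k,T})_+\le a\kappa_k$. These levels contribute at most $\kappa_k\log(1/\theta)$.

Conditionally at $\tau<\infty$, levels in $(z,\theta]$ contribute $\kappa_\tau(1-z/\theta)$. Levels below $z$ contribute $F_\tau^-\le K\kappa$. For $0\le z\le\theta$,

$$1-\frac z\theta+K\le\frac{K(1-z)}{1-\theta}.$$

Indeed, both sides are affine in $z$, they agree at $z=\theta$, and the case $z=0$ is (17). By (9),

$$F_k^-\le\kappa_k\Big(\log\frac1\theta+\frac{\kappa K}{1-\theta}\Big)=K\kappa_k.$$

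*Step 3: choose the threshold.* Averaging over prompts gives $|\Delta|\le2\xi v(4\kappa+K)$. For $\theta=(1-\kappa)/(1+\kappa)$,

$$K=\frac2{1-\kappa}\log\frac{1+\kappa}{1-\kappa}\le4g(\kappa).$$

Condition (17) holds because $\log\frac{1+\kappa}{1-\kappa}\ge\kappa$. Since $\kappa\le g(\kappa)$, we obtain $|\Delta|\le16\xi vg(\kappa)$.

If $\Lambda=\log\frac1{1-\kappa}>1$, we may instead take $\theta=(1-\kappa)/\Lambda$. Then $\theta\log(1/\theta)\ge1-\kappa$, which implies (17). As $\kappa\to1$,

$$K\le\frac{\Lambda+\log\Lambda}{(1-\kappa)(1-1/\Lambda)}=(1+o(1))\,g(\kappa).$$

Since $4\kappa=o(g(\kappa))$ in this limit, the asymptotic upper bound follows. □

### A.6 Lower bound in Theorem 4

Fix $0<v'<v$, $0<\kappa'<\kappa$ and positive integers $m,n$. Put $q=(1-\kappa')^{1/n}$ and $T=1+m(n+1)$. Use one prompt and three tokens $\mathtt a,\mathtt b,\mathtt c$. We first define policies without common support.

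- At the first position, $\mu$ emits $\mathtt a$ with probability $v'$, and $\pi$ emits $\mathtt b$ with probability $v'$. Otherwise each emits $\mathtt c$.
- After any $\mathtt b$ or $\mathtt c$, both emit only $\mathtt c$.
- Along the all-$\mathtt a$ branch, the remaining positions form $m$ cycles of length $n+1$. At the first $n$ positions of a cycle, $\mu$ emits $\mathtt a$, while $\pi$ emits $\mathtt a$ with probability $q$ and $\mathtt b$ otherwise.
- At the last position of a cycle, $\mu$ emits $\mathtt a$ with probability $\kappa'$ and $\mathtt c$ otherwise, while $\pi$ emits $\mathtt c$.

The response TV is $v'$. From a nonempty, incomplete all-$\mathtt a$ prefix, consider the continuation that stays on $\mathtt a$ until the next cycle end and emits $\mathtt c$ there. It has probability at least $1-\kappa'$ under both policies, so the continuation TV is at most $\kappa'$. At every other nonempty prefix it is zero.

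Consider the signed measure

$$\nu(y)=\pi(y)-\mu(y)-\sum_t\big(\pi(y_t\mid s_t)-\mu(y_t\mid s_t)\big)\prod_{j\ne t}\mu(y_j\mid s_j).$$

It has total mass zero. Take a response $y=\mathtt a\cdots\mathtt a\,\mathtt b\,\mathtt c\cdots\mathtt c$ whose $\mathtt b$ lies among the first $n$ positions of cycle $i\in\{0,\dots,m-1\}$. Both policies give it probability zero, and only the term at its $\mathtt b$ survives in the sum. Thus $\nu(y)=-v'(\kappa')^i(1-q)$, and

$$\frac12\sum_y|\nu(y)|\ge v'\,n(1-q)\,\frac{1-(\kappa')^m}{1-\kappa'}.\tag{18}$$

Now mix both policies with the uniform distribution, with weight $\varepsilon$, at every state. They then have common support, and $\nu(y)=\mu(y)Y_{0,T}(y)$, so $\mathcal E_0=\frac12\sum_y|\nu(y)|$. The measure $\nu$ and the finitely many continuation TVs are continuous in $\varepsilon$. Hence (7) holds for small $\varepsilon$, and $\mathcal W(v,\kappa)/(2\xi)$ is at least the right side of (18).

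Letting $m,n\to\infty$ turns that right side into $v'g(\kappa')$. Letting $v'\uparrow v$ and $\kappa'\uparrow\kappa$ gives $\mathcal W(v,\kappa)\ge2\xi vg(\kappa)$. □

### A.7 Calculations for Table 1

The token TV is $D=(1-\beta)/(2T)+\beta/2\asymp T^{-1}$. The token KL is $d_{\rm KL}=\frac\beta2\log3+O(T^{-2})\asymp T^{-3/2}$, and the squared token Hellinger distance has the same order. Both corresponding sequence-level quantities therefore have order $T^{-1/2}$.

Let $v_n$ be the TV between $n\le T$ independent tokens under the two policies. Insert the distribution that agrees with $\pi$ on the first two tokens and with $\mu$ on the last two. The $\chi^2$ bound and the union bound give

$$v_n\le\tfrac12\sqrt{(1+T^{-2})^T-1}+T\beta/2=O(T^{-1/2}).$$

The event that the third token never appears gives $v_n\ge(1-\beta/4)^n-(1-3\beta/4)^n$. Hence $v_n\asymp T^{-1/2}$ for $\lfloor T/2\rfloor\le n\le T$.

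CPPO requires $\bar\ell,\delta_b\ge D$, so its best penalty has order $T^2D^2\asymp1$. The two bounds of Qi et al. have orders $T^2D^2$ and $TD$, both $\asymp1$. The adaptive bound of TRM is

$$4\sum_tD\min\Big\{1,\ (T-t)D,\ \sqrt{(T-t)d_{\rm KL}/2}\Big\}\asymp T^{-1/4}.$$

Its mixed KL bound has order $T^{3/2}d_{\rm KL}\asymp1$, and its mixed TV bound is $4TDv_T\asymp T^{-1/2}$. Its unified bound is the minimum of these three.

The penalty in Theorem 4 has order $v_Tg(v_{T-1})\asymp T^{-1}$. Since the tokens are independent, $\mathcal E^*=\mathcal E_0$. Lemma 6 with $\sigma=0$ and $\tau=\lfloor T/2\rfloor$ gives

$$3\mathcal E_0\ge2v_{\lfloor T/2\rfloor}v_{\lceil T/2\rceil}\asymp T^{-1}.$$

Thus $\mathcal E_0\asymp T^{-1}$, and Theorems 1 and 3 give $\min\{\mathcal A,\mathcal B_0\}\asymp T^{-1}$. □
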